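# Finding the Maximum Likelihood Tree is Hard: A Direct Proof from Exact Cover

Claude

*Autonomous unpublished manuscript*

## Abstract

Chor and Tuller, and independently Roch, proved that finding a maximum likelihood (ML) evolutionary tree is NP-hard. Both proofs estimate likelihood through parsimony and absorb the error by means of a hardness of approximation result. Both therefore rest on the PCP theorem.

We give a short proof that uses neither parsimony nor hardness of approximation. It covers Neyman's two state model and the Jukes–Cantor model with any fixed number of states. The only result it imports is the NP-completeness of EXACT COVER BY 3-SETS. The reduction pads the incidence matrix of a family of triples with constant and singleton sites. For these strings, the optimal likelihood of every tree is given, up to a constant factor, by an explicit formula in the number of triples that are clusters of the tree.

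**Key words:** Maximum likelihood, tree reconstruction, NP-hardness, exact cover.

## 1 Background

Given aligned sequences, the maximum likelihood method (Felsenstein [5]) seeks the tree and the edge lengths under which the sequences are most probable. Its older relative, maximum parsimony, was shown to be NP-hard in the 1980s [7, 3]. Tuffley and Steel [13] linked the two criteria: after enough constant sites are appended, every ML tree is a most parsimonious tree. Their bound on the padding is exponential, so it does not give a polynomial reduction. Addario-Berry *et al.* [1] proved hardness for the variant of ML in which ancestral sequences are chosen instead of summed over.

ML itself was proved NP-hard by Chor and Tuller [2] and by Roch [12]. Chor and Tuller start from a gap version of vertex cover and rebuild an ML tree, piece by piece, into one that encodes a cover. Roch's proof is the simplest earlier one that we know of, and the closest to ours. He shows that polynomial padding makes the rescaled log likelihood approximate the parsimony score within a factor $1\pm\varepsilon$. He then invokes the inapproximability of parsimony, which comes from that of bounded degree vertex cover. In both proofs the error bound is too large to resolve one unit of the combinatorial objective. The missing gap is supplied by the PCP theorem.

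We use a different padding, for which the log likelihood can be computed up to an *additive constant*. An exact problem then suffices as the starting point. Parsimony, the reduction from vertex cover and the PCP theorem all drop out. What remains is a single elementary estimate, Theorem 5.4.

Several ingredients are borrowed. Constant sites, their use to force short edges (Lemma 4.1), and the lower bound from a single ancestral reconstruction come from [13] and [12, Claims 1 and 2]. The function $f$ below is the edge score of ancestral ML [1], in multiplicative form. The all zero string appears in [3, 2], and exact cover was the starting point of Foulds and Graham [7] for parsimony. Counting the sites that fit a single edge is the compatibility criterion, proved hard by Day and Sankoff [4]. The padding by singleton sites, and the estimate it makes possible, are new as far as we know.

## 2 Proof's Overview

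This section is informal and is not used later.

Given a family of triples, we create one string for each element, an all zero string that serves as the root, and one site for each triple. We pad the strings to length $k=N^5$ so that each element's string has $N^3$ ones, nearly all in sites of its own. Here $N$ is a large polynomial in the number of elements. The padding drives the edge above each element to a length near $p=N^{-2}$. The exponents are chosen so that

$$p^3\ \ll\ 1/k\ \ll\ p^2 .$$

The left inequality rewards a tree for having a triple as a cluster. The site of that triple can then be explained by one change on an edge of length $1/k$, instead of three changes of probability $p$ each. The gain is a factor of order $N$.

The right inequality makes partial matches useless. An edge of length $y$ above two members of a triple raises the probability of its site from about $p^3$ to about $p^3+yp$. This gains a factor of at most $\exp(y/p^2)$, while the same edge costs about $\exp(-ky)$ over the other sites.

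Thus only whole triples count. Triples that are clusters of one tree are disjoint, so an ML tree exhibits an exact cover whenever there is one.

## 3 Model, Definitions and Notations

Fix the number of states $c\ge 2$. Let $S=(s_0,\dots,s_n)$, with $n\geq 2$, be strings of length $k$ over $\mathbb Z_c$. Their positions are called *sites*. We write $[n]=\{1,\dots,n\}$ and use the convention $0^0=1$.

**Definition 3.1** *(Trees and clusters)* A *tree* for $S$ has leaves $0,1,\dots,n$ and no vertex of degree two. We root it at leaf $0$. The edge entering a leaf $v\in[n]$ is the *leaf edge* of $v$. All other edges, including the one at the root, are *inner*. The *cluster* of an edge is the set of leaves below it.

A tree has fewer than $2n$ edges. Different edges have different clusters, and any two clusters are nested or disjoint. The cluster of an inner edge has at least two elements.

**Definition 3.2** *(Histories and likelihood)* Give each edge $e$ a length $p_e\in[0,1-1/c]$. A *history* assigns an increment $\xi_e\in\mathbb Z_c$ to each edge. We say that $e$ *changes* if $\xi_e\ne0$. In a random history the increments are independent, and $\xi_e$ equals $0$ with probability $1-p_e$ and each other value with probability $p_e/(c-1)$.

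A history *explains* site $j$ if, for every $v\in[n]$, the increments on the path from $0$ to $v$ sum to $s_v(j)-s_0(j)$. Let $P_j$ be the probability of this event, and put

$$L(S|T,\mathbf p)=\prod_{j=1}^k P_j,\qquad L(S|T)=\max_{\mathbf p}L(S|T,\mathbf p).$$

An *ML tree* is a tree maximizing $L(S|T)$.

The case $c=2$ is Neyman's model [11], and $c=4$ is that of Jukes and Cantor [9]. Histories explaining a site correspond bijectively to assignments of states to the internal vertices. Hence $L$ is the usual sum over ancestral states, normalized as in [2]. Including a uniform root distribution would only multiply all likelihoods by $c^{-k}$.

Excluding vertices of degree two loses nothing. The law of an increment is an arbitrary mixture of the point mass at $0$ and the uniform law. The sum of two independent increments again has such a law, so the two edges at a vertex of degree two can be merged.

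## 4 Properties of the Likelihood Function

We need two facts, each about a single edge.

**Lemma 4.1** *For every edge $e$, we have $L(S|T,\mathbf p)\le(1-p_e)^k$.*

**Proof.** Fix a site $j$ and condition on the increments of all other edges. The state of any leaf below $e$ leaves at most one value of $\xi_e$ that explains the site. No value has probability above $1-p_e$, so $P_j\le 1-p_e$. ■

Let

$$x(p)=\frac{p}{(c-1)(1-p)},\qquad f(w)=\max_{0\le p\le 1-1/c}x(p)^w(1-p)^k .$$

Thus $f(w)$ is the largest probability that one edge can give to a prescribed list of $k$ increments, of which $w$ are nonzero. Clearly $f(0)=1$.

**Lemma 4.2** *For integers $1\le w\le k/2$,*

$$f(w)=\Big(\frac{w}{(c-1)k}\Big)^w\Big(1-\frac wk\Big)^{k-w}\ \ge\ \Big(\frac{w}{3ck}\Big)^w
\qquad\text{and}\qquad \frac{f(w-1)}{f(w)}\ge\frac kw-1 .$$

**Proof.** The function $p^w(1-p)^{k-w}$ is largest at $p=w/k$, which gives the formula. Its second factor equals $(1+\frac{w}{k-w})^{-(k-w)}\ge\exp(-w)\ge 3^{-w}$. Substituting $p=w/k$ in the definition of $f(w-1)$ gives $f(w-1)\ge f(w)/x(w/k)\ge (k/w-1)f(w)$. ■

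## 5 NP-Hardness of Maximum Likelihood

The decision problem is the one considered in [2].

**Problem 5.1** *Maximum likelihood (ML).*

**Input:** A set $S$ of strings of equal length over $\mathbb Z_c$, and a negative number $\theta$.

**Question:** Does some tree $T$ satisfy $\log_2L(S|T)>\theta$?

**Problem 5.2** *Exact cover by 3-sets (X3C).*

**Input:** A family $\mathcal F$ of distinct three element subsets of $[n]$, where $3$ divides $n$.

**Question:** Does $\mathcal F$ contain $n/3$ pairwise disjoint triples?

X3C is NP-complete (Karp [10]; see [8, Problem SP2]).

### 5.1 The Reduction

Adding three new elements and the triple they form does not change the answer to X3C. We may therefore assume that $n$ exceeds a suitable constant. This constant, and all constants in $O(\cdot)$, depend only on $c$. Set

$$N=n^8,\qquad W=N^3,\qquad k=N^5 .$$

The strings $s_0,\dots,s_n$ use only the symbols $0$ and $1$, and $s_0$ is all zero. Site $j$ is thus determined by its *support* $A_j=\{v:s_v(j)=1\}$. We take:

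1. one site with support $A$ for each $A\in\mathcal F$;
2. for each $v\in[n]$, enough sites with support $\{v\}$ to bring the number of ones in $s_v$ to exactly $W$;
3. enough sites with empty support to bring the length to $k$.

This is possible, and the strings are distinct, because $|\mathcal F|\le n^3<W$ and $nW<k$. The threshold $\theta$ is chosen in Section 5.3.

A tree $T$ *displays* a triple of $\mathcal F$ if the triple is one of its clusters. Let $t(T)$ be the number of displayed triples. Distinct triples cannot be nested, so displayed triples are disjoint and $t(T)\le n/3$.

Given an exact cover, attach the three leaves of each of its triples to a new vertex. Then join these vertices and leaf $0$ to one central vertex. The resulting tree displays the cover. Hence

$$\mathcal F\text{ has an exact cover}\iff t(T)=n/3\text{ for some tree }T. \tag{1}$$

### 5.2 From Likelihood to Canonical Histories

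**Definition 5.3** Fix a tree $T$. If $A_j$ is a displayed triple, let $H_j$ consist of the one edge with cluster $A_j$. Otherwise let $H_j$ consist of the leaf edges of the elements of $A_j$. The *canonical history* of site $j$ has increment $1$ on $H_j$ and $0$ elsewhere; it explains site $j$. The *load* $w_e$ of an edge $e$ is the number of sites $j$ with $e\in H_j$.

Write $t=t(T)$. The $3t$ leaf edges below displayed triples have load $W-1$, and the other leaf edges have load $W$. Exactly $t$ inner edges have load $1$, and the rest have load $0$. Therefore

$$\Phi(T):=\prod_e f(w_e)=f(W)^n\,g^{\,t},\qquad\text{where}\quad g=f(1)\Big(\frac{f(W-1)}{f(W)}\Big)^3 . \tag{2}$$

**Theorem 5.4** *For the strings of Section 5.1, with $n$ large enough, every tree $T$ satisfies*

$$\Phi(T)\ \le\ L(S|T)\ \le\ 10c\,\Phi(T).$$

**Proof.** Write $x_e=x(p_e)$ and $u=\prod_e(1-p_e)$. The canonical history of site $j$ has probability $u\prod_{e\in H_j}x_e$. Multiplying over the sites gives

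$$L(S|T,\mathbf p)\ge\prod_e x_e^{w_e}(1-p_e)^k .$$

Maximizing each factor proves the lower bound. For the upper bound, let $\mathbf p$ be optimal for $T$.

*Step 1: All edges are short.* The loads sum to at most $nW$. Lemmas 4.1 and 4.2 therefore give, for every edge $e$,

$$\exp(-kp_e)\ \ge\ L(S|T)\ \ge\ \Phi(T)\ \ge\ (3ck)^{-nW}.$$

Since $\ln(3ck)\le n$ for large $n$, we obtain

$$p_e\le h:=n^2/N^2 .$$

In particular, $u\ge1-2nh\ge1/2$.

*Step 2: The other histories.* Let $e^*$ be a longest inner edge, and let $y$ be its length. A history explaining site $j$ is of one of three kinds.

- *No inner edge changes.* Then the increments are $1$ on the leaf edges of $A_j$ and $0$ elsewhere. This history is canonical unless $A_j$ is a displayed triple, in which case its probability is at most $h^3$.
- *One inner edge changes, and nothing else does.* Its increment must be $1$ and its cluster must be $A_j$. Having at least two elements, $A_j$ is a triple of $\mathcal F$. So it is displayed, and the history is canonical.
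- *An inner edge and some other edge both change.* By a union bound over pairs of edges, these histories have total probability at most $(2n)^2yh$.

As $u\ge1/2$, it follows that

$$P_j\le u\Big(\prod_{e\in H_j}x_e+\delta_j\Big),\qquad
\delta_j=\begin{cases}8n^2yh+2h^3&\text{if $A_j$ is a displayed triple,}\\ 8n^2yh&\text{otherwise.}\end{cases} \tag{3}$$

*Step 3: Multiplying over the sites.* We want to treat $\delta_j$ as a relative error, but $x_e$ could be tiny. So we put

$$b_e=\max\Big\{x_e,\ \frac{w_e}{3ck}\Big\},\qquad B_j=\prod_{e\in H_j}b_e>0 .$$

By (3), $P_j\le u(B_j+\delta_j)\le uB_j\exp(\delta_j/B_j)$. From the loads, $1/b_e=O(N^2)$ on leaf edges and $1/b_e=O(N^5)$ on inner edges of load $1$. This gives the following bounds.

| Support $A_j$ | Number of sites | $1/B_j$ |
|---|---|---|
| empty | $\le N^5$ | $1$ |
| singleton | $\le nN^3$ | $O(N^2)$ |
| displayed triple | $\le n$ | $O(N^5)$ |
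| other triple | $\le n^3$ | $O(N^6)$ |

The sum of $1/B_j$ is thus $O(n^3N^6)$ over all sites, and $O(nN^5)$ over the displayed triples. Since $h=n^2/N^2$, $k=N^5$ and $N=n^8$,

$$\sum_j\frac{\delta_j}{B_j}=O\big(n^2yh\cdot n^3N^6+h^3\cdot nN^5\big)=O\Big(\frac{n^7}{N}(ky+1)\Big)\le\frac{ky+1}{2}$$

for large $n$. Consequently,

$$L(S|T)\le\exp\Big(\frac{ky+1}{2}\Big)\prod_e b_e^{w_e}(1-p_e)^k . \tag{4}$$

*Step 4: The edge $e^*$ pays for the error.* The factor of each edge $e$ in (4) is at most $f(w_e)$. This follows from the definition of $f$ if $b_e=x_e$, and from Lemma 4.2 otherwise.

The factor of $e^*$, even after multiplication by $\exp(ky/2)$, is at most $b_{e^*}^{\,w_{e^*}}\exp(-ky/2)$. If $w_{e^*}=0$, this is at most $1=f(0)$. If $w_{e^*}=1$, we use $b_{e^*}\le\max\{2y,1/k\}$ and $z\exp(-z/2)\le1$ to bound it by $2/k\le6c\,f(1)$.

In both cases (4) yields $L(S|T)\le\exp(1/2)\cdot6c\,\Phi(T)\le10c\,\Phi(T)$. ■

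### 5.3 Validity of the Reduction

For $c=2$, the next statement is the main theorem of Chor and Tuller [2, Theorem 5.12]. For $c>2$, it is their extension to the Jukes–Cantor model.

**Theorem 5.5** *For every fixed $c\ge2$, Problem 5.1 is NP-hard. So is finding an ML tree, even if its edge lengths are not required.*

**Proof.** By Lemma 4.2, for large $n$,

$$g\ \ge\ \frac{(N^2-1)^3}{3cN^5}\ \ge\ 20c .$$

Put $\Phi^*=f(W)^ng^{n/3}=f(W-1)^nf(1)^{n/3}<1$. Let $\theta$ be the negative integer with

$$\Phi^*/2\le2^\theta<\Phi^* .$$

Lemma 4.2 gives $\Phi^*$ as an explicit fraction with $O(nk\log k)$ bits. So both $S$ and $\theta$ can be computed exactly in polynomial time.

By Theorem 5.4 and (2), a tree with $t(T)=n/3$ has

$$L(S|T)\ge\Phi^*>2^\theta ,$$

while every other tree has

$$L(S|T)\le10c\,\Phi^*/g\le\Phi^*/2\le2^\theta .$$

By (1), $(S,\theta)$ is a yes instance of ML exactly when $\mathcal F$ has an exact cover. In that case every ML tree displays an exact cover, so inspecting the clusters of any ML tree also decides X3C. ■

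The same proof applies if only binary trees are allowed, since refining a tree keeps all its clusters.

### 5.4 Other Substitution Models

Theorem 5.5 includes DNA ($c=4$) and proteins ($c=20$). A richer model inherits the hardness if its substitution parameters are part of the input and can be set to the Jukes–Cantor values.

For Kimura's two and three parameter models, the proof also works when the nonnegative substitution rates are optimized along with the tree. Here the increments lie in $\mathbb Z_2\times\mathbb Z_2$. Let the symbol $1$ denote the increment of a transition, let $p_e=\Pr(\xi_e\neq0)$, and take $c=2$ in $x$, $f$ and all the estimates.

Setting the transversion rates to zero recovers the two state model, which gives the lower bound of Theorem 5.4. Lemma 4.1 holds because $0$ is still a most probable increment. The canonical history of site $j$ has probability at most $u\prod_{e\in H_j}x_e$, so (3) holds too. The rest of the argument is unchanged.

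## 6 Concluding Remarks and Further Research

The NP-hardness of ML needs no gap in the problem one starts from. Once singleton sites are added, one history per site determines the optimal likelihood of each tree up to a constant factor, while each displayed triple is worth a polynomial factor.

The earlier proofs have merits beyond NP-hardness that this one lacks. Roch [12] also rules out approximating the normalized log likelihood within some constant ratio, unless P = NP. Our reduction does not show this, because the padding dominates the log likelihood. The strings of Chor and Tuller [2] have linear length, whereas ours have length $n^{40}$. We made no attempt to lower the exponent.

For the related problem of optimizing edge lengths on a *given* tree in the two state model, Foroughmand-Araabi and Goliaei [6] recently gave an approximation scheme and a randomized hardness reduction. It would be interesting to know whether padding at several scales can give a deterministic reduction there.
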